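# On the logarithm in the *gen*-OMP bound: a sharp threshold under restricted Polyak–Łojasiewicz conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lozano, Nowicki and Świrszcz bounded the number of *gen*-OMP steps for an $M$-sparse target by the absorption time of a piecewise affine map with parameters $\rho,\mu$, and bounded this time by $(M/\rho)(2\ln\mu+O(1))$. We determine the largest absorption time to within $M+o(M)$ iterates. The true coefficient of $\ln\mu$ is $1$.

The reduction to the map remains valid if restricted strong convexity is weakened to a Polyak–Łojasiewicz (PL) inequality, with unique minimizers, on coordinate subspaces of dimension at most $S$. For this class, which contains non-convex functions, we prove a matching lower bound for all algorithms. Let $\rho$ be the ratio of the PL constant to the smoothness constant in $M$-sparse directions, and let $\rho\to0$. If $S\ge(1+o(1))(M/\rho)\ln(1/\rho)$, then *gen*-OMP finds an $M$-sparse global minimizer whenever there is one. If $S\le(1-o(1))(M/\rho)\ln(1/\rho)$ and the dimension is at least $M\rho^{-8}$, every randomized algorithm needs a number of queries exponential in $M$.

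## 1. Introduction

This paper asks how far the dynamical approach of [6] to generalized Orthogonal Matching Pursuit (*gen*-OMP) can be pushed. The algorithm minimizes a function over a growing set of coordinates, called features. At each step it adds the feature with the largest partial derivative in absolute value.

Zhang [12] showed that about $4(M/\rho)\ln\mu$ steps suffice for an $M$-sparse target, where $1/\rho$ and $\mu$ are restricted condition numbers. Wang and Shim [10] improved the constants for least squares, but their leading coefficient for large condition numbers is still $4$. In [6] it was lowered to $2$ by comparison with a one-dimensional map. We lower it to $1$. We then show that $1$ is optimal for the map, and that no algorithm does better on a natural class of functions governed by the map.

The earlier lower bounds in terms of the condition number concern convex problems and have no logarithm. Examples with linear dependence are known for OMP and related methods [1, 2, 9]. Lin, Mirrokni and Woodruff [5] rule out sublinear powers for all polynomial-time algorithms, assuming a Small-Set Expansion hypothesis. Our lower bound is unconditional, in a query model.

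The idea of hiding a random set inside a symmetric function goes back to Nemhauser and Wolsey [7], and Harshaw et al. [3] proved a tight oracle bound for weakly submodular set functions. Here the set must also be hidden from gradients at arbitrary points, while the PL inequality must hold with a sharp constant on every small coordinate subspace. A different separation between the PL inequality and strong convexity, for unconstrained convergence rates, is due to Yue, Fang and Lin [11].

We state the results in the rest of this section. Section 2 treats the map, Section 3 the algorithms, and Section 4 the hard functions.

### 1.1. The piecewise affine map

Fix $0<\rho<1<\mu$ and a sequence $\mathbf Q$ with $Q_0\ge\dots\ge Q_{M-1}>Q_M=0$. For $q\ge0$ let $j(q)=\min\{j:Q_j\le\mu q\}$, and put

$$f(q)=\min_{j(q)<i\le M}\Big(q-\rho\,\frac{q-Q_i}{i-j(q)}\Big),\qquad h(q)=\min\{q,Q_{j(q)}\},\qquad g=h\circ f,$$

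with $f(q)=q$ when $j(q)=M$. This is the map of [6] for monotone sequences, with the intervals and index ranges read as in the proofs there.

Let $n_M$ be the maximum over $\mathbf Q$ of the first $n$ with $g^n(Q_0)=0$. Theorem 1.2 of [6] bounds $n_M$, up to rounding, by $(M/\rho)(2\ln\mu+3\rho+3\ln2)$. Define $\lambda=\lambda(\mu)>1$ by

$$\lambda-1-\ln\lambda=\ln\mu .$$

Then $\lambda=\ln\mu+\ln\ln\mu+1+o(1)$ as $\mu\to\infty$, and always $\lambda\le2\ln(2\mu)$.

**Theorem 1.1.** *We have*

$$\frac{\lambda(\mu)}{\rho}M-O_{\mu,\rho}(\sqrt M)\le n_M\le\frac{\lambda(\mu)}{\rho}M+M .$$

### 1.2. The steps of *gen*-OMP without convexity

Let $\mathcal Q:\mathbb R^d\to\mathbb R$ be $C^1$. We write $\mathbb R^A$ for the vectors supported in $A$, and $x_A$, $\nabla_A$ for restrictions to $A$. A *smoothness constant* $\rho_s^+$ is any number such that

$$|\mathcal Q(y)-\mathcal Q(x)-\nabla\mathcal Q(x)(y-x)|\le\rho_s^+\|y-x\|_2^2\qquad\text{whenever }\|y-x\|_0\le s. \tag{1.1}$$

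We say that $\mathcal Q$ satisfies the *restricted PL condition of order $S$*, with constant $\rho_S^->0$, if for every $A$ with $|A|\le S$ it has a unique minimizer $\mathcal X(A)$ on $\mathbb R^A$ and

$$\|\nabla_A\mathcal Q(x)\|_2^2\ge4\rho_S^-\big(\mathcal Q(x)-\mathcal Q(\mathcal X(A))\big)\qquad(x\in\mathbb R^A). \tag{1.2}$$

The restricted strong convexity assumed in [6, 12] implies this condition with the same constant.

Starting from a set $F_0$, *gen*-OMP computes $x(k)=\mathcal X(F_k)$ and forms $F_{k+1}$ by adding an index that maximizes $|\partial_i\mathcal Q(x(k))|$. Following [6], fix $c>0$ and set

$$\rho=\frac{\rho_S^-}{\rho_1^+},\qquad\mu=(c+2)\Big(c+2\frac{\rho_M^+}{\rho_S^-}\Big),\qquad\epsilon_S(x)=\max_{|A|\le S}\|\nabla_A\mathcal Q(x)\|_2 .$$

**Theorem 1.2 (Number of steps).** *Let $\bar x$ have support $\bar F$, with $M=|\bar F\setminus F_0|\ge1$. Assume (1.1) for $s=1,M$ and the restricted PL condition of order $S$. Put $N=\lfloor M\lambda(\mu)/\rho\rfloor+M$. If $S\ge|\bar F\cup F_0|+N$, then*

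$$\mathcal Q(x(N))\le\mathcal Q(\bar x)+\frac{\epsilon_S(\bar x)^2}{c\rho_S^-}.$$

*If moreover $\nabla\mathcal Q(\bar x)=0$, then $x(N)=\bar x$.*

### 1.3. The threshold for the order $S$

Our main result concerns the assumption on $S$. Let $\mathcal C(d,M,S,\rho)$ be the class of functions on $\mathbb R^d$ that satisfy (1.1) with $\rho_1^+=1$, satisfy the restricted PL condition of order $S$ with constant $\rho$, and have a global minimizer $\bar x$ with $\|\bar x\|_0\le M$.

A *query* returns either the value and gradient at an arbitrary point of $\mathbb R^d$, or the point $\mathcal X(F)$ for a set with $|F|\le S$. A point $x$, sparse or not, is *$\varepsilon$-optimal* if $\mathcal Q(x)-\mathcal Q(\bar x)\le\varepsilon(\mathcal Q(0)-\mathcal Q(\bar x))$. Put

$$\ell=\ln\frac1\rho,\qquad S_+=\frac M\rho(\ell+2\ln\ell),\qquad S_-=\frac M\rho(\ell-21\ln\ell).$$

**Theorem 1.3 (Threshold).** *Let $\rho$ be below a suitable absolute constant, and let $M\ge1$.*

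*(a) Suppose $S\ge S_+$. For every $0<\varepsilon\le1/2$, a deterministic algorithm finds an $\varepsilon$-optimal point of any $\mathcal Q\in\mathcal C(d,M,S,\rho)$ with $O(S_+\ln(1/\varepsilon))$ queries. If also $\rho_M^+=1$, then gen-OMP started from $\emptyset$ reaches $\bar x$ within $(M/\rho)(\ell+\ln\ell+O(1))$ steps.*

*(b) Suppose $S\le S_-$ and $d\ge M\rho^{-8}$. For every randomized algorithm making at most $n$ queries there is $\mathcal Q\in\mathcal C(d,M,S,\rho)$, with $\rho_M^+=1$, on which the output is $\rho$-optimal with probability at most*

$$(n+1)\,(M/d)^{M/(2\ell^4)} .$$

For *gen*-OMP the logarithm remains even when the PL condition holds at every order.

**Theorem 1.4 (Slow runs).** *Let $\rho$ and $M$ be as in Theorem 1.3, and let $d=\lfloor S_-\rfloor$. There is $\mathcal Q\in\mathcal C(d,M,d,\rho)$, with $\rho_M^+=1$ and $\|\bar x\|_0=M$, on which gen-OMP started from $\emptyset$ first selects, without ties, all $d-M$ features outside $\operatorname{supp}\bar x$. It therefore needs $d$ steps to reach $\bar x$.*

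**Remark 1.5.** The hard functions are not convex, and we claim no lower bound for convex ones. Under restricted strong convexity the algorithm of Axiotis and Sviridenko [1] already succeeds with $S=O(M/\rho)$. Theorem 1.3 thus separates the two hypotheses by a factor of order $\ln(1/\rho)$. As in [6, 12], smoothness enters only through $\rho_1^+$ and $\rho_M^+$. We claim no such threshold in terms of $\rho_S^+/\rho_S^-$.

## 2. Proof of Theorem 1.1

### 2.1. Counting the steps

We prove the upper bound in a form that also applies to *gen*-OMP.

**Lemma 2.1.** *Let $q_0,\dots,q_{n-1}>0$ and integers $0\le j_0\le\dots\le j_{n-1}<M$ satisfy*

1. *$Q_{j_k}/\mu\le q_k\le Q_{j_k}$ for $k<n$;*
2. *$q_{k+1}\le q_k-\rho(q_k-Q_i)/(i-j_k)$ for $k<n-1$ and $j_k<i\le M$.*

*Then $n\le M\lambda/\rho+M$.*

*Proof.* Taking $i=M$ shows that $q_k$ decreases. Call a step *idle* if $j_{k+1}=j_k$. At most $M-1$ of the $n-1$ steps are not idle.

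Consider an idle step with $j_k=j$, and let $i$ be the least index with $Q_i\le q_k/\lambda$. Then $i>j$ by (1), and (2) gives

$$(i-j)\ln(q_k/q_{k+1})\ge\rho(1-1/\lambda).$$

Charge the interval $(\ln q_{k+1},\ln q_k)$ to each $l$ with $j\le l<i$. For such $l$ we have $Q_l/\mu\le q_{k+1}<q_k<\lambda Q_l$. The intervals charged to one $l$ are disjoint, so their total length is at most $\ln(\lambda\mu)=\lambda-1$. Hence the number of idle steps is at most

$$\frac{M(\lambda-1)}{\rho(1-1/\lambda)}=\frac{M\lambda}{\rho}.\qquad\square$$

### 2.2. Completing the proof of Theorem 1.1

Since $j(h(q))=j(q)$, the positive terms of $q_k=g^k(Q_0)$ satisfy Lemma 2.1 with $j_k=j(q_k)$. This gives the upper bound.

For the lower bound, note that the concave function $1-\mu e^{-s}$ lies below its tangent at $s=\lambda-1$:

$$1-\mu e^{-s}\le s/\lambda(\mu). \tag{2.1}$$

(Taking $s=\ln(2\mu)$ gives $\lambda\le2\ln(2\mu)$.) Let $M$ be large, $\delta=M^{-1/2}$, and $Q_j=e^{-\delta j}$ for $j<M$. Put $\mu'=\mu e^{-\delta}>1$ and $\lambda'=\lambda(\mu')=\lambda-O(\delta)$. If $1\le j(q)<M$, then $Q_{j(q)}>\mu'q$. In particular $h$ is the identity on $[Q_{M-1}/\mu,1]$.

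Let $q\in I=[e^{\lambda-\delta M},1/\mu)$ and $j=j(q)$. Then $1\le j<M$, and $Q_j>q$ gives $\delta(M-j)\ge\lambda'$. Using this for $i=M$, and (2.1) with $\mu'$ for $i<M$, we obtain

$$q-Q_i\le q\,\delta(i-j)/\lambda'\qquad(j<i\le M).$$

So $g(q)\ge(1-\rho\delta/\lambda')q$ on $I$. Since always $f(q)\ge(1-\rho)q$, the orbit enters $I$ at a point not below $(1-\rho)/\mu$. The number of iterates needed to cross $I$ is therefore at least

$$\frac{\delta M-O(1)}{-\ln(1-\rho\delta/\lambda')}=\frac{\lambda M}{\rho}-O(\sqrt M).\qquad\square$$

## 3. The iterative estimates under the PL condition

### 3.1. Two inequalities

Let $|A|\le S$. The first inequality is the known quadratic growth of PL functions (see [4]):

$$\mathcal Q(x)-\mathcal Q(\mathcal X(A))\ge\rho_S^-\|x-\mathcal X(A)\|_2^2\qquad(x\in\mathbb R^A). \tag{3.1}$$

To check it, take $0<r<\sqrt{\rho_S^-}$ and minimize $\sqrt{\mathcal Q(y)-\mathcal Q(\mathcal X(A))}+r\|y-x\|_2$ over $y\in\mathbb R^A$. Away from $\mathcal X(A)$ the square root has gradient of norm greater than $r$, so the minimum is attained at $\mathcal X(A)$. Compare with $y=x$ and let $r\to\sqrt{\rho_S^-}$. On a coordinate line, (3.1) and (1.1) also show that $\rho_S^-\le\rho_s^+$ for all $s\ge1$.

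The second inequality is the greedy estimate of [6, 8, 12]. Let $F_k\subset A$ and $|A\setminus F_k|=l\ge1$. Moving along the selected coordinate lowers $\mathcal Q$ by at least $\|\nabla\mathcal Q(x(k))\|_\infty^2/(4\rho_1^+)$. The gradient vanishes on $F_k$, so (1.2) gives

$$\mathcal Q(x(k+1))\le\mathcal Q(x(k))-\frac\rho l\big(\mathcal Q(x(k))-\mathcal Q(\mathcal X(A))\big). \tag{3.2}$$

### 3.2. Proof of Theorem 1.2

We use the feature gaining mechanism of [6]. Write $\epsilon=\epsilon_S(\bar x)$ and $q_k=\mathcal Q(x(k))-\mathcal Q(\bar x)$. Suppose the conclusion fails, so that $q_k>\epsilon^2/(c\rho_S^-)$ for all $k\le N$.

List $\bar F\setminus F_0$ in the order of selection, with the unselected features last. Let $w_j$ be the restriction of $\bar x$ to the last $M-j$ of them. By (1.1),

$$\mathcal Q(\bar x-w_j)-\mathcal Q(\bar x)\le Q_j:=\epsilon\|w_j\|_2+\rho_M^+\|w_j\|_2^2 .$$

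Let $j_k$ be the number of listed features in $F_k$. Then $0<q_k\le Q_{j_k}$, so $j_k<M$. Condition (2) of Lemma 2.1 follows from (3.2), applied to the union of $F_k$ and the first $i$ listed features.

Now let $A=F_k\cup\bar F$. By (1.2), $\mathcal Q(\bar x)-\mathcal Q(\mathcal X(A))\le\epsilon^2/(4\rho_S^-)\le cq_k/4$. Applying (3.1) to $x(k)$ and to $\bar x$ gives

$$\|w_{j_k}\|_2^2\le\|x(k)-\bar x\|_2^2\le(c+2)q_k/\rho_S^- .$$

Therefore $Q_{j_k}\le\big(\sqrt{c(c+2)}+(c+2)\rho_M^+/\rho_S^-\big)q_k\le\mu q_k$. Lemma 2.1 yields $N+1\le M\lambda/\rho+M$, which is false.

If $\nabla\mathcal Q(\bar x)=0$, then $\bar x=\mathcal X(F_N\cup\bar F)$ by (1.2), and uniqueness gives $x(N)=\bar x$. $\square$

### 3.3. Proof of Theorem 1.3(a)

The statement about *gen*-OMP is Theorem 1.2 with $c=1$. To dispense with $\rho_M^+$, we alternate *gen*-OMP with a derandomized form of Maurey's sparsification (compare [8]).

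Suppose $x=\mathcal X(F)$ with $|F|\le S_+-M$, and put $q=\mathcal Q(x)-\mathcal Q(\bar x)$. Initially $F=\emptyset$. Let $T$ be the support of $x$ without its $M$ entries of largest modulus. By (3.1),

$$\|x_T\|_1^2\le S_+\|x-\bar x\|_2^2\le S_+q/\rho .$$

If $T=\emptyset$, let $x'=x$. Otherwise put $\theta=\rho\|x_T\|_1/M$. Visit in turn each $i\in T$ with $|x_i|<\theta$, and replace $x_i$ by $0$ or by $\theta\operatorname{sign}x_i$, whichever makes $\mathcal Q+\theta^2\|\cdot\|_0$ smaller.

A random choice with mean $x_i$ would be nonzero with probability $|x_i|/\theta$. By (1.1) it would increase $\mathcal Q$ by at most $\theta|x_i|$ in expectation. Unvisited entries of $T$ have $\theta^2\le\theta|x_i|$. So the resulting point $x'$ satisfies

$$\mathcal Q(x')-\mathcal Q(x)+\theta^2\|x'_T\|_0\le2\theta\|x_T\|_1 .$$

Since $\mathcal Q(x')\ge\mathcal Q(x)$, we get

$$\|x'\|_0\le M+2M/\rho,\qquad\mathcal Q(x')-\mathcal Q(\bar x)\le(1+2S_+/M)\,q .$$

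Run *gen*-OMP from $\operatorname{supp}x'$ for $\lceil(M/\rho)\ln(2+4S_+/M)\rceil$ steps. The number of features stays at most $(M/\rho)(\ell+\ln\ell+O(1))\le S_+-M$. By (3.2) with $A=F_k\cup\bar F$, each step multiplies the gap by at most $1-\rho/M$. The whole cycle thus halves $q$, uses $O(S_+)$ queries, and can be repeated. $\square$

## 4. The hard functions

We build a symmetric convex function $\mathcal U$ whose minimum over $k$ coordinates decays like $e^{-ak/M}$, where $a\approx\rho$. We then plant a set $E$ of $M$ features by two changes. The first keeps the slope from vanishing when many coordinates of $E$ grow together. The second is a concave term that removes the remaining value once they have grown far enough. Neither change is visible at points that use few coordinates of $E$.

### 4.1. The construction

Throughout, $a>0$ is sufficiently small and the constants in $O(\cdot)$ are absolute. Norms, distances and gradients refer to the inner product

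$$\langle z,y\rangle=\frac1M\sum_{i=1}^dz_iy_i .$$

For a set $E$ with $|E|=M$, the indicator $\mathbf 1_E$ has norm $1$. We write $t(z)=\langle z,\mathbf 1_E\rangle$. Put

$$L=\ln\frac1a,\qquad\eta=\frac1L,\qquad\sigma=a\eta^{-2},\qquad q_*=a\eta^{-5},\qquad J=\Big\lfloor\frac{L-20\ln L}{\eta}\Big\rfloor,$$

$$\tau_j=j\eta,\qquad q_j=\eta^{10}e^{-\tau_j},\qquad b_j=\sqrt{aq_j}\qquad(0\le j\le J).$$

The number $a$ is smaller than any fixed power of $\eta$, and

$$a\eta^{-10}\le q_j\le q_j(1+\tau_j)\le\eta^{10},\qquad a\eta^{-5}\le b_j\le\eta^5q_j,\qquad\sum_jq_j=O(\eta^9). \tag{4.1}$$

*The confinement.* Let $W(z)=\sigma\|z\|^2+\eta\operatorname{dist}(z,[0,1]^d)^2$. Then

$$\langle\nabla W(z),z\rangle\ge2W(z),\qquad\|z_E\|\le1+\sqrt{W(z)/\eta}. \tag{4.2}$$

*The ramp.* Let $G$ be the convex $C^1$ function that vanishes on $(-\infty,\eta]$ and has $G''=1$ on $(\eta,1-\eta)$, $G''=4\eta^{-3}$ on $(1-\eta,1)$, and $G''=0$ on $(1,\infty)$. Then

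$$0\le G'\le5\eta^{-2},\qquad G'(2\eta)=\eta,\qquad G'(1-\eta)\le1,\qquad2/\eta\le G(1)\le3/\eta. \tag{4.3}$$

*The levels.* Let

$$P_j(z)=q_j(1+\tau_j)+\max_{v\in[0,b_j]^d}\big(-2\langle v,z\rangle-\|b_j\mathbf 1-v\|^2\big).$$

Define $P_j^E\le P_j$ by the same formula, with the additional constraint

$$\langle b_j\mathbf 1-v,\mathbf 1_E\rangle\le\eta^2b_j. \tag{4.4}$$

In both cases the maximizer $v^j$ is the projection of $b_j\mathbf 1-z$ onto the feasible set. So both functions are convex, and their gradient $-2v^j$ is $2$-Lipschitz. Explicitly, $v^j_i$ is the point of $[0,b_j]$ nearest to $b_j-z_i+\xi(\mathbf 1_E)_i$, where $\xi\ge0$ is a Lagrange multiplier and $\xi=0$ for $P_j$. In particular, among the indices of $E$, those with smaller $z_i$ have $v_i^j$ at least as large.

*The smooth maximum.* For $p\in\mathbb R^{J+1}$ let

$$\Phi(p)=\max\Big\{\sum_j(\pi_jp_j-\eta^2q_j\pi_j^2):\ \pi_j\ge0,\ \sum_j\pi_j\le1\Big\}.$$

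This function is convex, nondecreasing, and $1$-Lipschitz in the maximum norm. Its gradient is the unique maximizer $\pi$. It satisfies $0\le\Phi(p)\le\max(0,\max_jp_j)$ and $\Phi(p)\ge p_j-\eta^2q_j$.

Adding the optimality conditions at two points $p,p'$ gives $2\eta^2\sum_jq_j(\pi_j-\pi_j')^2\le\sum_j(\pi_j-\pi_j')(p_j-p_j')$. So $\pi$ is Lipschitz, and by Cauchy–Schwarz

$$0\le\sum_j(\pi_j-\pi_j')(p_j-p_j')\le\sum_j\frac{(p_j-p_j')^2}{2\eta^2q_j}. \tag{4.5}$$

Finally, fix a nonincreasing $C^2$ function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define

$$\begin{aligned}
\mathcal U&=W+\Phi\big((P_j)_j\big),\\
\mathcal U_E&=W-q_*G(t)+\Phi\big((P_j^E-q_jG(t))_j\big),\\
\mathcal Q_E&=\mathcal U+\chi(W)D,\qquad D=\mathcal U_E-\mathcal U .
\end{aligned}$$

The function $\mathcal U$ is nonnegative, strongly convex, symmetric in the coordinates, and independent of $E$. Since $D\le0$, we have $\mathcal U_E\le\mathcal Q_E\le\mathcal U$.

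### 4.2. First properties

**Lemma 4.1 (Minimizer).** *$\mathcal Q_E$ is coercive. It attains its global minimum $-m$ at a point $\bar z=\zeta\mathbf 1_E$ with $\zeta\ge1$, and $a\eta^{-6}\le m\le4a\eta^{-6}$.*

*Proof.* We have $\mathcal Q_E\ge W-q_*G(t)$, which is coercive. By Jensen's inequality the right side is at least $\phi(t)$, where $\phi(s)=W(s\mathbf 1_E)-q_*G(s)$.

By (4.3), $\phi\ge-q_*$ on $(-\infty,2\eta]$, $\phi'\le2\sigma-q_*\eta<0$ on $[2\eta,1]$, and $\phi(1)\le-q_*/\eta$. For $s\ge0$,

$$\phi(1+s)\ge\eta s^2-3q_*/\eta-5q_*\eta^{-2}s\ge-4q_*/\eta,$$

and the middle expression is positive for $s\ge1$. So $\phi$ attains its minimum $-m$ at some $\zeta\in[1,2)$, with $m$ in the stated range.

At $\bar z=\zeta\mathbf 1_E$ we have $W<1$ and $P_j^E\le q_j(1+\tau_j)<q_jG(\zeta)$. Hence the $\Phi$ term vanishes there, and $\mathcal Q_E(\bar z)=-m$. $\square$

**Lemma 4.2 (Smoothness).** *$\mathcal Q_E$ satisfies (1.1), in the present norm, with $\rho_M^+=1+O(\eta)$.*

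*Proof.* Restrict all functions to a line with an $M$-sparse unit direction, and denote derivatives along it by dots. First derivatives are locally Lipschitz, so it suffices to bound second derivatives almost everywhere.

We have $0\le\ddot W\le2(\sigma+\eta)$. For $p_j=P_j^E-q_jG(t)$, and also for $p_j=P_j$,

$$|\dot p_j|\le2b_j+5\eta^{-2}q_j,\qquad-4\eta^{-3}q_j\le\ddot p_j\le2 .$$

The second derivative of $\Phi(p)$ is $\sum\pi_j\ddot p_j+\sum\dot\pi_j\dot p_j$. By (4.5) and (4.1),

$$0\le\sum_j\dot\pi_j\dot p_j\le4(J+1)a\eta^{-2}+25\eta^{-6}\sum_jq_j=O(\eta^3).$$

Thus $|\ddot{\mathcal U}|$ and $|\ddot{\mathcal U}_E|$ are at most $2+O(\eta)$. The bound on $\dot p_j$ also gives $\dot D=O(\eta^8)$.

Replacing the $E$-entries of the maximizer for $P_j$ by $b_j$ shows that $P_j-P_j^E\le2b_j\|z_E\|$. Together with (4.3), this gives $|D|=O(\eta^8)\|z_E\|$. So where $W\le2$ we have $D=O(\eta^7)$ by (4.2), and $\dot W=O(1)$. The terms containing derivatives of $\chi$ therefore contribute $O(\eta^7)$, and $|\ddot{\mathcal Q}_E|\le2+O(\eta)$. $\square$

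Let $H(z)=\{i:z_i>a\}$ if $W(z)\le2$, and $H(z)=\emptyset$ otherwise. This set does not depend on $E$. Since $\sigma\|z\|^2\le W(z)$, we have $|H(z)|\le Ma^{-3}$.

**Lemma 4.3 (Hiding).** *If $|H(z)\cap E|\le\eta^4M$, then $\mathcal Q_E=\mathcal U$ in a neighbourhood of $z$.*

*Proof.* If $W(z)>2$, the cutoff vanishes near $z$. Otherwise the maximizer for $P_j$ satisfies

$$\langle b_j\mathbf 1-v^j,\mathbf 1_E\rangle\le\eta^4b_j+a<\eta^2b_j,$$

and $t(z)\le a+\eta^4+\eta^2\sqrt{2/\eta}<\eta$. Both strict inequalities persist near $z$. There $P_j^E=P_j$ and $G(t)=0$. $\square$

### 4.3. The restricted PL condition

Fix $A$ with $|A|\le M\tau_J/a$, and put

$$B=A\cap E,\qquad F=A\setminus E,\qquad\beta=\frac{|B|}M,\qquad\tau=\frac{a|F|}M,\qquad q=\eta^{10}e^{-\tau}.$$

Then $\tau\le\tau_J$ and $q\ge a\eta^{-10}$. In particular $\sigma$, $q_*$ and $m$ are all $O(\eta^4q)$.

For $z\in\mathbb R^A$ write $\Gamma=\|\nabla_A\mathcal Q_E(z)\|$. Call $z$ *slow* if $\Gamma^2\le4a(\mathcal Q_E(z)+m)$. Points that are not slow already satisfy (1.2) with constant $a$. Every minimizer on $\mathbb R^A$ is slow.

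**Lemma 4.4.** *Every slow point has $W(z)<\eta^3$.*

*Proof.* Suppose $W=W(z)\ge\eta^3$. Then $\|z_E\|\le2\eta^{-3}W$ by (4.2). For both kinds of maximizer we have $v_i^jz_i\le b_j^2$ when $i\notin E$. Since $b_j^2|A|/M\le\eta^9$,

$$\langle v^j,z\rangle\le\eta^9+b_j\|z_E\|=O(\eta^5W).$$

Also $(q_*+q_0)G'(t)|t|=O(\eta^5W)$. The term $\chi'(W)D\langle\nabla W,z\rangle$ is nonnegative. Hence (4.2) gives $\langle\nabla\mathcal Q_E(z),z\rangle\ge W$, and so $\Gamma^2\ge W^2/\|z\|^2\ge\sigma W$.

On the other hand, the negative part of $z$ has norm at most $\sqrt{W/\eta}$, so $P_j(z)\le\eta^{10}+2\eta^4\sqrt W$. Therefore $\mathcal Q_E(z)+m\le\mathcal U(z)+m\le2W$. As $\sigma>8a$, the point is not slow. $\square$

Thus $\mathcal Q_E=\mathcal U_E$ near a slow point $z$. Let $\pi$ and $v^j$ be the maximizers in the definition of $\mathcal U_E(z)$, and put

$$t=t(z),\qquad v=\sum_j\pi_jv^j,\qquad\bar b=\sum_j\pi_jb_j,\qquad\bar q=q_*+\sum_j\pi_jq_j .$$

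Then $q_*\le\bar q\le2\eta^{10}$ and

$$\nabla\mathcal Q_E(z)=\nabla W(z)-2v-\bar qG'(t)\mathbf 1_E. \tag{4.6}$$

Write $\Delta_\psi(x,y)=\psi(y)-\psi(x)-\psi'(x)(y-x)$ for the first-order remainder of a function $\psi$. The inequality $\mathcal Q_E\ge\mathcal U_E$ and the convexity of $\Phi$ and $P_j^E$ give, for all $y$,

$$\mathcal Q_E(y)-\mathcal Q_E(z)\ge\langle\nabla\mathcal Q_E(z),y-z\rangle+\Delta_W(z,y)-\bar q\,\Delta_G(t,t(y)). \tag{4.7}$$

The next lemma shows that the weights $\pi$ concentrate on the levels near $q$. This is the source of the sharp constant.

**Lemma 4.5 (Active level).** *If $z$ is slow and $t\le2\eta$, then each of $\mathcal Q_E(z)+m$, $\bar q$ and $\bar b^2/a$ equals $(1+O(\eta))q$.*

*Proof.* Let $R=\mathcal Q_E(z)$. Choose $j$ with $s=\tau_j-\tau\in[0,\eta]$. The vector equal to $0$ on $F$ and to $b_j$ elsewhere satisfies (4.4), so

$$P_j^E(z)\ge q_j(1+\tau_j-\tau)-2b_jt=qe^{-s}(1+s)-2b_jt .$$

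Since $G(t)\le\eta^2/2$ and $\Phi(p)\ge p_j-\eta^2q_j$, we obtain

$$R\ge(1-O(\eta^2))q. \tag{4.8}$$

For an upper bound, let $K=W+\sum_j\pi_jP_j^E$ with the weights frozen, and let $z^\circ=b_0\mathbf 1_F$. The function $K-\sigma\|\cdot\|^2$ is convex, $\nabla K(z)=\nabla\mathcal Q_E(z)+\bar qG'(t)\mathbf 1_E$, and $t(z^\circ)=0$. Hence

$$R\le K(z)\le K(z^\circ)+\frac{\Gamma^2}{4\sigma}+\bar q\,tG'(t)\le K(z^\circ)+\eta^2(R+m)+2\eta^2\bar q .$$

Here $W(z^\circ)\le\sigma$, and the inequality $\ln x\le2(\sqrt x-1)$ gives

$$P_j^E(z^\circ)\le P_j(z^\circ)=q_j\Big(1+\ln\frac q{q_j}\Big)\le2\sqrt{qq_j}-q_j .$$

Let $r$ be a random variable equal to $\sqrt{q_j}$ with probability $\pi_j$, and to $0$ with the remaining probability. Put $V=\mathbb E(r-\sqrt q)^2$. Then $K(z^\circ)\le\sigma+q-V$ and $\bar q\le3q+2V$. Therefore

$$(1-\eta^2)R+(1-4\eta^2)V\le(1+O(\eta^2))q .$$

With (4.8) this gives $R=(1+O(\eta^2))q$ and $V=O(\eta^2q)$. The claims follow, since $\bar b=\sqrt a\,\mathbb Er$ and $\bar q=q_*+\mathbb Er^2$. $\square$

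Let $B_0=\{i\in B:z_i<1\}$. Let $z'$ be obtained from $z$ by raising the coordinates in $B_0$ to $1$, and put $\gamma=t(z')-t\ge0$.

**Lemma 4.6 (Slope).** *Let $z$ be slow and $\beta>\eta/2$. Then $\Gamma^2\ge u^2\gamma$, where $u=\eta\bar q/2$ if $t>2\eta$, and $u=2(1+O(\eta))\sqrt{aq}$ if $t\le2\eta$.*

*Proof.* We may assume $B_0\ne\emptyset$. Write $z_i^-=\max(-z_i,0)$. For $i\in B_0$, (4.6) gives

$$-(\nabla\mathcal Q_E(z))_i\ge\big(2v_i+\bar qG'(t)-2\sigma\big)+2\eta z_i^- .$$

We claim that the mean of the bracket over $B_0$ is at least $u$. If $t>2\eta$, this follows from $\bar qG'(t)\ge\eta\bar q\ge4\sigma$.

If $t\le2\eta$, use (4.4). It shows that the mean of $v_i$ over $B$ is at least $(1-\eta^2/\beta)\bar b\ge(1-2\eta)\bar b$. The set $B_0$ carries the smallest $z_i$ in $B$, hence the largest $v_i$, so the mean over $B_0$ is at least as large. We may thus take $u=2(1-2\eta)\bar b-2\sigma$, which has the stated form by Lemma 4.5.

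In both cases $0<u\le\eta$. Let $\nu$ be the mean of $z_i^-$ over $B_0$. By Jensen's inequality,

$$\Gamma^2\ge\frac{|B_0|}M(u+2\eta\nu)^2\ge u^2\,\frac{|B_0|}M(1+\nu)\ge u^2\gamma.\qquad\square$$

**Proposition 4.7.** *$\mathcal Q_E$ satisfies the restricted PL condition of order $M\tau_J/a$ with constant $(1-O(\eta))a$.*

*Proof.* Let $y$ be a minimizer on $\mathbb R^A$, which exists by coercivity, and let $z$ be slow. We must show that

$$\mathcal Q_E(z)-\mathcal Q_E(y)\le(1+O(\eta))\frac{\Gamma^2}{4a}, \tag{4.9}$$

and that $z=y$ when $z$ is also a minimizer.

Suppose first that $\beta\le\eta/2$. By Lemma 4.4, slow points lie within distance $\eta$ of $[0,1]^d$, so they have $t\le\beta+\eta\sqrt\beta<\eta$. This applies to both $z$ and $y$, so the last term of (4.7) vanishes. Both claims now follow from $\Delta_W(z,y)\ge\sigma\|y-z\|^2$ and $\sigma\ge a$.

Now suppose that $\beta>\eta/2$. Lemma 4.6, applied to $y$, shows that $y_i\ge1$ for all $i\in B$. Put $\delta=t(y)-t(z')$, so that $|\delta|\le\|(y-z')_B\|$. For $i\in B$, the remainder of $s\mapsto\max(s-1,0)^2$ from $z_i$ to $y_i$ equals $(y_i-z_i')^2$. Hence

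$$\Delta_W(z,y)\ge\sigma\|y-z\|^2+\eta\delta^2 .$$

Next, $G'\le5\eta^{-2}$ and $G''\le4\eta^{-3}$ give $(G'(t+\gamma)-G'(t))^2\le20\eta^{-5}\gamma$. As $t(y)=t+\gamma+\delta$,

$$\begin{aligned}
\Delta_G(t,t(y))&\le G(t+\gamma)-G(t)+\big(G'(t+\gamma)-G'(t)\big)\delta+2\eta^{-3}\delta^2\\
&\le G(t+\gamma)-G(t)+\eta\gamma+6\eta^{-6}\delta^2 .
\end{aligned}$$

Since $6\eta^{-6}\bar q\le\eta$, inequality (4.7) yields

$$\mathcal Q_E(z)-\mathcal Q_E(y)\le\Gamma\|y-z\|-\sigma\|y-z\|^2+\bar q\big(G(t+\gamma)-G(t)+\eta\gamma\big). \tag{4.10}$$

If $z$ is a minimizer, then $\Gamma=\gamma=0$, and (4.10) forces $z=y$. In general the first two terms on the right add up to at most $\Gamma^2/(4\sigma)=\eta^2\Gamma^2/(4a)$. We finish with Lemma 4.6, in three cases.

1. Let $t>2\eta$. The last term of (4.10) is at most
$$6\eta^{-2}\bar q\gamma\le\frac{24\Gamma^2}{\eta^4q_*}=\frac{24\eta\,\Gamma^2}a .$$

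2. Let $t\le2\eta$ and $t+\gamma\le1-\eta$. Then $G'\le1$ on $[t,t+\gamma]$. By Lemma 4.5, the last term is at most
$$(1+\eta)\bar q\gamma\le(1+O(\eta))\frac{\Gamma^2}{4a}.$$

3. Let $t\le2\eta$ and $t+\gamma>1-\eta$. Then $\gamma>1-3\eta$, so $\Gamma^2\ge4(1-O(\eta))aq$. By Lemma 4.5,
$$\mathcal Q_E(z)-\mathcal Q_E(y)\le\mathcal Q_E(z)+m=(1+O(\eta))q .$$

In each case (4.9) holds. $\square$

### 4.4. Completing the proofs of Theorems 1.3(b) and 1.4

Fix numbers $1+\eta\ge\omega_1>\dots>\omega_d\ge1$ and substitute $z_i=\sqrt M\,\omega_ix_i$. This preserves supports and returns us to the Euclidean norm. It does not decrease the PL constant, and it multiplies the smoothness constant by at most $(1+\eta)^2$. After division by a constant independent of $E$, Lemma 4.2 and Proposition 4.7 give

$$\rho_1^+=\rho_M^+=1,\qquad\rho_S^-=\frac a{1+C\eta}\quad\text{for }S\le M\tau_J/a,$$

where $C>0$ is absolute. Choose $a$ so that $a/(1+C\eta)=\rho$. Then $a\ge\rho$, $\eta\ge1/\ell$, and

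$$\frac{M\tau_J}a\ge\frac M\rho\big(\ell-20\ln\ell-O(1)\big)\ge S_- .$$

By Lemma 4.1, the rescaled functions belong to $\mathcal C(d,M,S,\rho)$ for $S\le S_-$. We continue to describe their points in the variable $z$.

*Proof of Theorem 1.3(b).* Choose $E$ uniformly among the sets of size $M$, and put $k=\lfloor\eta^4M\rfloor+1$. For any fixed $z$,

$$\Pr\big(|H(z)\cap E|\ge k\big)\le\binom Mk\Big(\frac M{a^3d}\Big)^k\le\Big(\frac M{a^4d}\Big)^k\le\Big(\frac Md\Big)^{M/(2\ell^4)}. \tag{4.11}$$

Here we used $\binom Mk\le(e\eta^{-4})^k$ and $a^{-4}\le\sqrt{d/M}$.

Fix the random choices of the algorithm and run it on $\mathcal U$ for at most $n$ queries. Record the queried points, the restricted minimizers returned, and the output. These are at most $n+1$ points, none of which depends on $E$. By (4.11) and Lemma 4.3, except with probability $(n+1)(M/d)^{M/(2\ell^4)}$, we have $\mathcal Q_E=\mathcal U$ near all of them.

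In that event the values and gradients agree. A recorded minimizer of $\mathcal U$ on $\mathbb R^F$ is then a critical point of $\mathcal Q_E$ on $\mathbb R^F$, and so is its unique minimizer there by Proposition 4.7. The run on $\mathcal Q_E$ is therefore identical to the run on $\mathcal U$. Its output $z$ has $\mathcal Q_E(z)=\mathcal U(z)\ge0$. Thus

$$\mathcal Q_E(z)+m\ge m>\rho,\qquad\mathcal Q_E(0)+m\le\eta^{10}+m\le1,$$

and the output is not $\rho$-optimal. Averaging over the random choices gives a set $E$ for which the stated bound holds. $\square$

*Proof of Theorem 1.4.* Let $E$ consist of the last $M$ indices, and suppose the current set $F$ is disjoint from $E$. By Lemma 4.3, $\mathcal Q_E=\mathcal U$ near $\mathcal X(F)$. At this point the partial derivatives in $z$ vanish on $F$, and by the symmetry of $\mathcal U$ they are all equal outside $F$. Their common value is nonzero, because the PL inequality holds on $\mathbb R^d$ and $\mathcal U\ge0>-m$.

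In the variables $x$ these derivatives are proportional to $\omega_i$. So *gen*-OMP selects the least index outside $F$, without a tie. By induction its first $d-M$ choices are $1,\dots,d-M$. It needs $M$ further steps to include the support $E$ of the minimizer. $\square$
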